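\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}{Remark}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\x}{\mathbf{x}}\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\y}{\mathbf{y}}\newcommand{\w}{\mathbf{w}}\newcommand{\A}{\mathbf{A}}
\newcommand{\res}{\mathbf{r}}\newcommand{\h}{\mathbf{h}}\newcommand{\e}{\mathbf{e}}
\newcommand{\z}{\mathbf{z}}\newcommand{\Z}{\mathbf{Z}}\newcommand{\Y}{\mathbf{Y}}
\newcommand{\G}{\mathbf{G}}\newcommand{\uu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bg}{\bar{\mathbf{g}}}
\newcommand{\bxi}{\bm{\xi}}\newcommand{\bphi}{\bm{\phi}}\newcommand{\bzeta}{\bm{\zeta}}
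\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}\newcommand{\I}{\mathbf{I}}
\newcommand{\N}{\mathcal{N}}\newcommand{\KL}{\mathrm{KL}}\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\dv}{\operatorname{div}}\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\overset{p}{\to}}

\begin{document}
\title{State Evolution for Approximate Message Passing with Side Information at Every Aspect Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate message passing with side information (AMP-SI) estimates a signal in $\R^n$ from $m$ linear measurements by repeatedly applying a conditional posterior mean. Liu, Rush and Baron proved that state evolution (SE) describes this algorithm when $m/n$ has a positive limit and the posterior mean is uniformly Lipschitz. We prove SE for the unmodified algorithm with no relation between $n$ and $m$, under a tail condition that is automatic when $n=O(m)$. As long as the SE decreases strictly and avoids jumps of the minimum mean square error, no regularity of the denoiser is needed. The prior used by the algorithm may also be wrong by $o(m)$ nats of relative entropy. Applications include all stationary ergodic signal and side information pairs of finite variance, block-sparse signals with arbitrarily large blocks, and sublinearly sparse changes. Counterexamples show that the tail condition and the condition on jumps cannot be dropped.
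\end{abstract}

\section{Introduction}
Consider recovering a random signal $\x\in\R^n$ from
\begin{equation}\label{eq:model}
\y=\A\x+\w,
\end{equation}
where the matrix $\A\in\R^{m\times n}$ is known and $\w$ is noise. The receiver also holds side information (SI) $\tx$, which may take values in any standard Borel space. Approximate message passing (AMP) \cite{DMM} turns this task into a sequence of Gaussian denoising problems, and state evolution (SE) predicts their noise levels.

For general priors, this prediction has been justified when $n/m$ is bounded and the denoiser is regular. Both requirements are restrictive. Good SI allows recovery from few measurements, so $n/m$ is large exactly when SI helps most. Moreover, the Jacobian of a posterior mean is a multiple of the posterior covariance, whose norm need not be bounded.

\textbf{AMP with Side Information (AMP-SI):} Let $\mu_{\tx}$ be the \emph{working prior}, the law that the algorithm assumes for $\x$ given $\tx$. For $\ba\in\R^n$ and $\lambda>0$, define the posterior and the denoiser
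\begin{equation}\label{eq:den}
\pi_{\ba,\lambda}(d\uu)\propto e^{-\|\uu-\ba\|^2/(2\lambda^2)}\mu_{\tx}(d\uu),\qquad g_\lambda(\ba,\tx)=\int\uu\,\pi_{\ba,\lambda}(d\uu).
\end{equation}
We write $\bar g_\lambda$ for the denoiser built from the true conditional law $P_{\x|\tx}$. Starting from $\x^0=\mathbf 0$ and $\res^0=\y$, AMP-SI \cite{Ma,LRB} computes
\begin{equation}\label{eq:amp}
\h^t=\x^t+\A^T\res^t,\qquad \x^{t+1}=g_{\hat\lambda_t}(\h^t,\tx),\qquad \res^{t+1}=\y-\A\x^{t+1}+\frac{\dv g_{\hat\lambda_t}(\h^t,\tx)}{m}\,\res^t .
\end{equation}
The divergence is taken in the first argument. The parameter $\hat\lambda_t$ is either the SE value $\lambda_t$ defined below or its estimate $\|\res^t\|/\sqrt m$. The algorithm of \cite{LRB} is the case $\mu_{\tx}=P_{\x|\tx}$, $\hat\lambda_t=\lambda_t$. (The factor $1/m$ is printed there as $1/\delta$, which corresponds to a divergence averaged over coordinates.)

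\textbf{State Evolution (SE):} Let $\sigma_w^2$ and $\rho$ be the limits of $\|\w\|^2/m$ and $\|\x\|^2/m$. With $\Z\sim\N(\mathbf 0,\I_n)$ independent of $(\x,\tx)$, define $M(\lambda)$ by
\begin{equation}\label{eq:M}
\frac1m\|\bar g_\lambda(\x+\lambda\Z,\tx)-\x\|^2\pto M(\lambda)
\end{equation}
whenever a constant limit exists. The SE is
\begin{equation}\label{eq:SE}
\lambda_0^2=\sigma_w^2+\rho,\qquad \lambda_{t+1}^2=\sigma_w^2+M(\lambda_t).
\end{equation}
The dimension $n$ does not enter this recursion, which suggests that it should not enter the theorem either.

\textbf{Related Work:} Liu, Rush and Baron \cite[Theorem 2.2]{LRB} derive SE for AMP-SI from the theorem of Berthier, Montanari and Nguyen \cite{BMN}, assuming $m/n\to\delta\in(0,\infty)$ and uniformly Lipschitz denoisers. Reeves \cite{Reeves} obtains a Gaussian coupling with bounded error for Lipschitz non-separable iterations. Lovig, Wang and Fan \cite{LWF} prove universality results and, for Gaussian matrices, replace Lipschitz continuity by stability under perturbations of polylogarithmic size. Scalar denoisers with jumps are treated in \cite{RTA}, and sliding-window denoisers for Markov random fields in \cite{MRB}. These results concern square matrices or proportional dimensions.

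For $m/n\to0$, SE has been proved for particular priors. These include sparse superposition codes \cite{RGV,RV} and sublinearly sparse signals, studied by Takeuchi \cite{Tak}. Takeuchi leaves open the question of general conditions on the denoiser. He also uses a deterministic Onsager coefficient, because the empirical divergence is not shown there to concentrate. We address both points for linear measurements and posterior mean denoisers.

Our proof uses several known ideas. Gaussian conditioning is due to Bolthausen \cite{Bolt} and Bayati and Montanari \cite{BM}, and we use it in the orthonormal form of \cite{Lu,LiWei}. Exchanging the signal with a posterior sample is Nishimori's argument \cite{Nish}. We use the I-MMSE formula \cite{GSV} to show that a little extra information barely changes the minimum mean square error (MMSE) away from its jumps; see \cite{RP} for related arguments. Entropy bounds on adaptively chosen Gaussian averages appear in \cite{RZ}.

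\textbf{Contribution and Outline:} Theorem~\ref{thm:main} contains the theorem of \cite{LRB} and extends it to arbitrary $n$, to non-Lipschitz denoisers, and to misspecified priors. It uses the empirical divergence in \eqref{eq:amp} without assuming that this converges.

The extension to arbitrary $n$ is false for general Lipschitz denoisers (Section~\ref{sec:counter}), so the proof must use the Bayesian structure. We show that the posterior formed by the algorithm is within $o(m)$ nats of the posterior in an exact Gaussian channel. We then compare their means by inequalities in which $n$ does not appear. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:proof} proves the theorem.

\textbf{Notation:} Limits are taken as $m\to\infty$, and $n$, the laws and the denoisers may all depend on $m$. We write $\pto$ for convergence in probability, $\KL$ for relative entropy, $I$ for mutual information, and $\pi(f)=\int f\,d\pi$. Constants $C$ do not depend on $m$ or $n$. For $\gamma=\lambda^{-2}$, we put $\mmse(\gamma)=\E\|\bar g_\lambda(\x+\lambda\Z,\tx)-\x\|^2$, which is nonincreasing in $\gamma$.

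\section{Main Results}\label{sec:main}
\begin{definition}
The MMSE has \emph{no jump at $\lambda$} if
\[
\lim_{\eta\downarrow0}\limsup_{m\to\infty}\frac{\mmse(\lambda^{-2}-\eta)-\mmse(\lambda^{-2}+\eta)}{m}=0.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Fix $T\ge0$ and let $n=n(m)>T$ be arbitrary. Assume the following.
\begin{itemize}
\item[\textbf{(D1)}] $\A$ has i.i.d.\ $\N(0,1/m)$ entries and is independent of $(\x,\tx,\w)$. Also, $\|\w\|^2/m\pto\sigma_w^2$, and $\|\x\|^2/m\to\rho$ in $L^1$.
\item[\textbf{(D2)}] For $t\le T$, we have $\lambda_t>0$ and the limit \eqref{eq:M} exists at $\lambda_t$.
\item[\textbf{(D3)}] $\E\,\mu_{\tx}(\|\cdot\|^2)<\infty$, and $d_m:=\E\,\KL(P_{\x|\tx}\|\mu_{\tx})=o(m)$.
\item[\textbf{(D4)}] For $t\le T$ there are constants $\kappa,B>0$ and measurable maps $\psi=\psi_m$ such that, with $\x'\sim\mu_{\tx}$,
\[
\E\exp\big(\kappa\|\x'-\psi(\x'+\lambda_t\Z,\tx)\|^2\big)\le e^{Bm},\qquad \E\|\psi(\x+\lambda_t\Z,\tx)\|^2\le Bm .
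\]
\item[\textbf{(D5)}] For each $t\le T$, at least one of the following holds:
\begin{itemize}
\item[(a)] $g_{\lambda_t}(\cdot,\tx)$ is $L$-Lipschitz, with $L$ independent of $m$ and $\tx$;
\item[(b)] the MMSE has no jump at $\lambda_t$, and either $t=0$ or $\lambda_t<\lambda_{t-1}$.
\end{itemize}
\end{itemize}
Then, on an extension of the probability space, there are centered Gaussian processes $(\z^t)_{t\le T}$ in $\R^n$ and $(\bar\z^t)_{t\le T}$ in $\R^m$, independent of $(\x,\tx,\w)$, with
\[
\mathrm{Cov}(\z^s,\z^t)=\lambda_t^2\I_n,\qquad \mathrm{Cov}(\bar\z^s,\bar\z^t)=(\lambda_t^2-\sigma_w^2)\I_m\qquad(s\le t),
\]
such that, for every $t\le T$,
\begin{equation}\label{eq:main}
\frac{\|\x^{t+1}-\bar g_{\lambda_t}(\x+\z^t,\tx)\|}{\sqrt m}\pto0,\qquad
\frac{\|\res^t-\w-\bar\z^t\|}{\sqrt m}\pto0,\qquad
\frac{\|\h^t-\x-\z^t\|}{\sqrt{m+n}}\pto0 .
\end{equation}
In particular, $\|\x^{t+1}-\x\|^2/m\pto\lambda_{t+1}^2-\sigma_w^2$ and $\|\res^t\|^2/m\pto\lambda_t^2$.
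\end{theorem}

\begin{rem}
Assumption \textbf{(D3)} holds for the true prior. The tail condition \textbf{(D4)} is automatic if $n=O(m)$, by taking $\psi(\ba,\tx)=\ba$. For any $n$, it holds with $\psi=\mathbf 0$ if the working prior lives on a ball of radius $O(\sqrt m)$. The algorithm may be started at any function $\x^0$ of the SI: apply the theorem to $\x-\x^0$ and $\y-\A\x^0$.
\end{rem}

We first recover the earlier theorem. A sequence $f_N:\R^N\to\R$ is \emph{uniformly pseudo-Lipschitz} if, for fixed $p$ and $C$,
\[
|f_N(\ba)-f_N(\bb)|\le C\Big(1+\Big(\frac{\|\ba\|+\|\bb\|}{\sqrt N}\Big)^{p}\Big)\frac{\|\ba-\bb\|}{\sqrt N}.
\]

\begin{corollary}\label{cor:PL}
Assume \textbf{(D1)}--\textbf{(D5)}, $m/n\to\delta\in(0,\infty)$, and $\tx\in\R^n$ with $\|\tx\|^2=O_P(n)$. For uniformly pseudo-Lipschitz $\kappa_m$ and $\nu_n$ and for $t\le T$,
\[
\kappa_m(\res^t,\w)-\E_{\bar\z^t}\kappa_m(\w+\bar\z^t,\w)\pto0,\qquad \nu_n(\h^t,\x,\tx)-\E_{\z^t}\nu_n(\x+\z^t,\x,\tx)\pto0 .
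\]
The hypotheses \textbf{(B1)}--\textbf{(B5)} of \cite[Theorem 2.2]{LRB}, with their positive deterministic SE values $\lambda_t$, imply the present ones for every $T$.
\end{corollary}
\begin{proof}
By \eqref{eq:main}, we may replace the iterates by $\w+\bar\z^t$ and $\x+\z^t$. The Gaussian Poincar\'e inequality bounds the resulting variances, given $(\x,\tx,\w)$, by $O_P(1/m)$.

In \cite{LRB}, $\A$ is Gaussian, $\w$ is i.i.d.\ with finite second moment, and $\|\x\|^2/n$ and $\|\tx\|^2/n$ converge in probability to their constant means. This gives \textbf{(D1)}. The prior is the true one and $n=O(m)$, which gives \textbf{(D3)} and \textbf{(D4)}. Their \textbf{(B2)} gives \textbf{(D5)}(a). It also shows that $\|\bar g_{\lambda_t}(\x+\lambda_t\Z,\tx)-\x\|$ has bounded variance given $(\x,\tx)$. Hence the left side of \eqref{eq:M} has the same limit as its expectation over $\Z$, which is their SE. This gives \textbf{(D2)}.
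\end{proof}

The next corollary assumes nothing about the regularity of the denoiser. Let $T_*=\inf\{t:\lambda_{t+1}=\lambda_t\}\in[0,\infty]$. If $T_*$ is finite, the error predicted for $\x^{T_*+1}$ is already the error at the SE fixed point.

\begin{corollary}\label{cor:ae}
Assume \textbf{(D1)} and \textbf{(D3)}, and assume that \textbf{(D4)} holds at every positive noise level. Suppose $M$ is a nondecreasing function on $(0,\infty)$ such that \eqref{eq:M} holds at each of its continuity points. For all but countably many $\sigma_w>0$, the conclusions of Theorem~\ref{thm:main} hold for every finite $T\le T_*$. If moreover $n=O(m)$, then either $T_*=\infty$ or $\|\x^{T_*+1}-\x\|^2/m\pto0$.
\end{corollary}
\begin{proof}
By \textbf{(D1)} and Jensen's inequality, the left side of \eqref{eq:M} is uniformly integrable. So, wherever \eqref{eq:M} holds,
\begin{equation}\label{eq:UI}
\mmse(\lambda^{-2})/m\to M(\lambda)\le\rho .
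\end{equation}
Thus the MMSE has no jump at continuity points of $M$, and $\lambda_t$ is nonincreasing in $t$. By induction, each $\lambda_t$ is strictly increasing in $\sigma_w$, so it equals a given discontinuity of $M$ for at most one $\sigma_w$. Outside the resulting countable set, \textbf{(D5)}(b) holds for $t\le T_*$.

An estimator with mean square error $E$ can be corrected linearly, using an independent observation $\sqrt\eta\,\x+\Z$, to have error $E/(1+\eta E/n)$. When $n=O(m)$, this shows that $M(\lambda_0)<\rho$ unless $\rho=0$, and that $M(\lambda_t)<M(\lambda_{t-1})$ if $\lambda_t<\lambda_{t-1}$, unless both values vanish. Hence $T_*<\infty$ forces $M(\lambda_{T_*})=0$.
\end{proof}

\section{Examples}\label{sec:ex}
Corollary~\ref{cor:ae} applies to the first three models below. The denoising calculations are in Appendix~\ref{app}.

\subsection{Stationary Ergodic Signal and SI}\label{sec:erg}
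Let $(X_i,\widetilde X_i)_{i\in\mathbb Z}$ be stationary and ergodic with $\E X_0^2<\infty$. Let $(\x,\tx)$ consist of entries $1,\dots,n$, and let $m/n\to\delta\in(0,\infty)$. Then \eqref{eq:M} holds for every $\lambda>0$, with
\[
M(\lambda)=\delta^{-1}\,\E\big(X_0-\E[X_0\mid (X_i+\lambda Z_i,\widetilde X_i)_{i\in\mathbb Z}]\big)^2 .
\]
So AMP-SI with the exact posterior mean follows SE at all but countably many noise levels, with no mixing assumption. For i.i.d.\ pairs $M$ is continuous, and no noise level is excluded.

If both alphabets are finite, the source need not be known. Universal coding provides laws $Q_n$ of full support with $\KL(P_n\|Q_n)=o(n)$ for the $n$-letter marginals $P_n$ of every stationary source \cite{Ryabko}. By the chain rule, $\mu_{\tx}=Q_n(\cdot\mid\tx)$ satisfies \textbf{(D3)}. With $\hat\lambda_t=\|\res^t\|/\sqrt m$, one algorithm therefore attains the Bayes SE of every such source, at all but countably many noise levels. Universal denoising within AMP was proposed, with a different denoiser, in \cite{MZB}.

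\subsection{Block-Sparse Signal with Growing Blocks}\label{sec:block}
Let $\x$ consist of independent blocks of size $K$. Block $\ell$ has one nonzero entry $\sqrt{mp_\ell}$ at a uniform position, and $\tx=\x+\N(\mathbf 0,\varsigma^2\I_n)$. In \cite{LRB}, $K$ is fixed. Here $K\to\infty$ at any rate, even exponentially in $m$, and the number of blocks is unrestricted.

Put $\theta_\ell=2\log K/(mp_\ell)$, and suppose that $\sum_\ell p_\ell\delta_{\theta_\ell}$ converges weakly to a finite measure $\Lambda$ on $[0,\infty)$. Then \textbf{(D4)} holds with $\psi=\mathbf 0$, and
\[
M(\lambda)=\Lambda\big((\lambda^{-2}+\varsigma^{-2},\infty)\big).
\]

\subsection{Sparse Changes}\label{sec:sparse}
Let $\x-\tx$ be independent of $\tx$, with a uniformly random support of size $k$. Its nonzero values are $a_i\sqrt{\log K}$, where $n=kK$ and the $a_i$ are i.i.d.\ copies of a variable $a\ne0$ with $\E a^2<\infty$. Suppose $k,K\to\infty$ and $k\log K/m\to R\in(0,\infty)$. Start the algorithm at $\x^0=\tx$, and use the exact posterior mean, which is not separable. Then \textbf{(D4)} holds, $\rho=R\,\E a^2$, and
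\[
M(\lambda)=R\,\E\big[a^2\mathbf 1\{a^2<2\lambda^2\}\big].
\]
See \cite{Tak} for this signal model with a separable denoiser and a deterministic Onsager coefficient.

\subsection{Counterexamples}\label{sec:counter}
In these examples there is no SI, $\w\sim\N(\mathbf 0,\I_m)$ is independent of $\x$, and $\hat\lambda_0=\lambda_0$.

\textbf{Lipschitz continuity alone does not suffice.} Let $\x=\mathbf 0$ and $n\gg m^2$. Use the $1$-Lipschitz denoiser $f(\ba)=(\|\ba\|-\sqrt n)\uu$, where $\uu$ is a fixed unit vector. Since $\E\|f(\Z)\|^2=O(1)$, SE predicts zero error. However, $\|\A^T\w\|=\sqrt{n/m}\,\|\w\|+O_P(1)$. So $\|\x^1\|^2/m$ is of order $n/m^2$, which diverges.

\textbf{The tail condition cannot be dropped.} Let $n=m^4$ and $\tau=m^{-1/2}$. Take $\x\sim\N(\mathbf 0,\tau\I_n)$ with probability $e^{-m}$, and $\x=\mathbf 0$ otherwise. Then $\rho=0$, $M\equiv0$, and all assumptions except \textbf{(D4)} hold for $T=0$.

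With probability bounded away from zero, $\x=\mathbf 0$ and $\|\w\|^2/m\ge1+2\tau$, and hence $\|\h^0\|^2\ge n(1+\tau)$. The posterior log-odds of the Gaussian component are then at least $-m+\frac n2(\tau-\log(1+\tau))\to\infty$. Thus $\x^1=(1+o(1))\tau\h^0$ and $\|\x^1-\x\|^2/m\ge(1-o(1))m^2$. Every moment of $\|\x\|^2/m$ tends to zero here, so no moment condition can replace \textbf{(D4)}.

\textbf{The condition on jumps cannot be dropped.} Let $\epsilon=m^{-1/4}$, $a^2=m(1+2\epsilon)$ and $n=\lceil\exp(a^2/(4+2\epsilon))\rceil$. Let $\x$ have the single nonzero entry $a$ at a uniform position $J$, so that $\lambda_0^2=2$.

In the Gaussian channel at $\lambda_0$, position $J$ has unnormalized weight $\exp(a^2/2+O_P(a))$. The other weights have expected sum at most $ne^{a^2/4}$. The exponents differ by order $m^{3/4}\gg a$, so $M(\lambda_0)=0$ and \textbf{(D1)}--\textbf{(D4)} hold for $T=0$.

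In the algorithm, $h^0_J=a+O_P(1)$. Given $\y$ and $J$, the other entries of $\h^0$ are i.i.d.\ Gaussian with variance $\|\y\|^2/m=2+2\epsilon+O_P(m^{-1/2})$. Their maximum is $a\sqrt{(2+2\epsilon)/(2+\epsilon)}+O_P(1)$, which exceeds $h_J^0$ with probability tending to one. Position $J$ then has posterior probability at most $1/2$, so $\|\x^1-\x\|^2\ge m/4$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Step 1 collects two entropy estimates. Step 2 analyzes one application of the denoiser and is the main part of the proof. Step 3 shows by induction that each iteration has the form treated in Step 2.

In the first two steps, fix $t\le T$ and write $\lambda=\lambda_t$ and $\gamma=\lambda^{-2}$. Let $\G_0,\dots,\G_t$ be independent $\N(\mathbf 0,\I_n)$ vectors, independent of $(\x,\tx)$. Let $c^*\in\R^{t+1}$ be a fixed vector of norm $\lambda$, and put
\[
\Y=\x+\sum_{s\le t}c_s^*\G_s,\qquad \pi=\pi_{\Y,\lambda},\qquad \bg=\bar g_\lambda(\Y,\tx)=\E[\x\mid\Y,\tx].
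\]
We assume \textbf{(D1)}, \textbf{(D3)} and \textbf{(D4)}, together with either \textbf{(D5)}(a) or the absence of a jump at $\lambda$.

\subsection{Step 1}
We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
\E_QF\le\KL(Q\|R)+\log\E_Re^F .
\end{equation}

\begin{lemma}\label{lem:DV}
Suppose that under $R$ the vector $\bzeta$ is standard Gaussian and independent of $\bphi$, and that both have finite second moments under $Q$. Then
\[
\E_Q|\ip\bphi\bzeta|\le\sqrt{2(\KL(Q\|R)+1)\,\E_Q\|\bphi\|^2}.
\]
\end{lemma}
\begin{proof}
For $F=\theta|\ip\bphi\bzeta|-\theta^2\|\bphi\|^2/2$ we have $\E_Re^F\le2$. Apply \eqref{eq:DV} and optimize over $\theta>0$.
\end{proof}

Let $P^\mu_{\Y,\tx}$ be the law that $(\Y,\tx)$ would have if the signal were drawn from $\mu_{\tx}$. The chain rule gives
\begin{equation}\label{eq:chain}
d_m=\KL(P_{\Y,\tx}\|P^\mu_{\Y,\tx})+\E\,\KL(P_{\x|\Y,\tx}\|\pi).
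\end{equation}
Under \textbf{(D5)}(a), the log moment generating function of $\pi$ has gradient $\bm\theta\mapsto g_\lambda(\Y+\lambda^2\bm\theta,\tx)$, which is $L\lambda^2$-Lipschitz. Applying \eqref{eq:DV} to linear functions then shows, for every probability measure $\pi'$, that
\begin{equation}\label{eq:T1}
\|\mathrm{mean}(\pi')-g_\lambda(\Y,\tx)\|^2\le2L\lambda^2\,\KL(\pi'\|\pi).
\end{equation}

\begin{lemma}\label{lem:orth}
Let $W$ satisfy $I(\x;W\mid\Y,\tx)=o(m)$, and let $\bphi$ be a function of $(W,\Y,\tx)$ with $\E\|\bphi\|^2=O(m)$. Then $\E|\ip\bphi{\x-\bg}|=o(m)$.
\end{lemma}
\begin{proof}
Adjoin the sign of $\ip\bphi{\x-\bg}$ to $W$. This adds at most $\log2$ to the mutual information; call the new value $i_m=o(m)$. Put $\hat\x=\E[\x\mid W,\Y,\tx]$. By conditioning and Cauchy--Schwarz, it suffices to prove $\E\|\hat\x-\bg\|^2=o(m)$.

Suppose \textbf{(D5)}(a) holds. Since $\bg=\E[\hat\x\mid\Y,\tx]$, \eqref{eq:T1} and \eqref{eq:chain} give
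\[
\E\|\hat\x-\bg\|^2\le\E\|\hat\x-g_\lambda(\Y,\tx)\|^2\le2L\lambda^2\,\E\,\KL(P_{\x|W,\Y,\tx}\|\pi)\le2L\lambda^2(i_m+d_m).
\]

Suppose instead that there is no jump at $\lambda$. Let $\Y'=\sqrt\eta\,\x+\Z$, with $\Z$ independent of everything else. The I-MMSE formula \cite{GSV} states that the mutual information in a Gaussian channel has derivative $\mmse/2$ in the signal-to-noise ratio. Therefore
\[
\frac\eta2\,\mmse(\gamma+\eta)\le I(\x;\Y'\mid\Y,\tx)\le i_m+I(\x;\Y'\mid W,\Y,\tx)\le i_m+\frac\eta2\,\E\|\x-\hat\x\|^2 .
\]
Since $\E\|\x-\hat\x\|^2=\mmse(\gamma)-\E\|\hat\x-\bg\|^2$, we obtain
\[
\E\|\hat\x-\bg\|^2\le\mmse(\gamma)-\mmse(\gamma+\eta)+2i_m/\eta .
\]
Divide by $m$, let $m\to\infty$, and then let $\eta\downarrow0$.
\end{proof}

\subsection{Step 2}
\begin{proposition}\label{prop:step}
Let $\mathcal F$ be a $\sigma$-field independent of $\G_t$, with respect to which $\x,\tx,\G_0,\dots,\G_{t-1}$ are measurable. Let $c\in\R^{t+1}$, $\bm\Delta\in\R^n$, $\hat\lambda>0$, and an orthogonal projection $\Pi$ of corank at most $t+1$ be $\mathcal F$-measurable. Suppose $c\pto c^*$, $\hat\lambda\pto\lambda$ and $\|\bm\Delta\|/\sqrt m\pto0$. If \textbf{(D5)}(a) fails, assume also that $c_t^*>0$. Put
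\[
\h=\x+\sum_{s<t}c_s\G_s+c_t\Pi\G_t+\bm\Delta,\qquad \bb=g_{\hat\lambda}(\h,\tx),\qquad D=\dv g_{\hat\lambda}(\h,\tx).
\]
Then $\|\bb-\bg\|=o_P(\sqrt m)$, $D=O_P(m)$, and $\ip{\G_s}\bb-c_s^*D=o_P(m)$ for all $s\le t$.
\end{proposition}

\begin{proof}
Write $\hat\gamma=\hat\lambda^{-2}$. Choose deterministic $\epsilon=\epsilon_m\to0$, with $\epsilon\ge m^{-1/2}$, such that
\[
\|c-c^*\|+|\hat\gamma-\gamma|+\|\bm\Delta\|/\sqrt m\le\epsilon
\]
with probability tending to one. On the exceptional event, which lies in $\mathcal F$, replace $(c,\hat\gamma,\bm\Delta)$ by $(c^*,\gamma,\mathbf 0)$. We may thus assume that the bound always holds. Then
\[
\h=\x+\sum_{s\le t}c_s\G_s+\bm\Delta',\qquad \bm\Delta'=\bm\Delta-c_t(\I-\Pi)\G_t,\qquad \E\|\bm\Delta'\|^2\le C\epsilon^2m .
\]

Let $\pi'=\pi_{\h,\hat\lambda}$ and $V=\pi'(\|\cdot\|^2)$. Given all variables introduced so far, draw $\x'\sim\pi'$ and $\x''\sim\pi$. The conditional mean of $\x'$ is $\bb$, and differentiating \eqref{eq:den} gives
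\begin{equation}\label{eq:div}
D=\hat\gamma\operatorname{tr}\mathrm{Cov}(\pi')=\hat\gamma\,(V-\|\bb\|^2).
\end{equation}
Tilting a measure by a decreasing function of $\|\uu-\ba\|^2$ lowers the mean of that quantity, so
\begin{equation}\label{eq:growth}
\pi_{\ba,\lambda'}(\|\cdot-\ba\|^2)\le\mu_{\tx}(\|\cdot-\ba\|^2)\qquad\text{for all }\ba,\lambda'.
\end{equation}
In particular, $\x'$ and $\x''$ have finite second moments.

\textbf{The relative entropy is small.} We have $d\pi'/d\pi=e^H/\pi(e^H)$, where
\[
H(\uu)=\ip{\hat\gamma\h-\gamma\Y}{\uu}-\tfrac12(\hat\gamma-\gamma)\|\uu\|^2 .
\]
By Jensen's inequality,
\begin{equation}\label{eq:k}
k_m:=d_m+\E\,\KL(\pi'\|\pi)\le d_m+\E H(\x')-\E H(\x'')<\infty .
\end{equation}

Put $\widetilde\G_s=\G_s-\gamma c_s^*(\Y-\x)$. The family $\widetilde\G$ is Gaussian and independent of $(\x,\tx,\Y)$. Let $Q$ be the law of $(\tx,\x',\Y,\widetilde\G)$. Define a reference law $R$ for the same variables as follows: $\tx$ has its true law, $\x'\sim\mu_{\tx}$, the difference $\Y-\x'$ is an independent $\N(\mathbf 0,\lambda^2\I_n)$ vector, and $\widetilde\G$ is independent of these with its original law. Under $R$, the conditional law of $\x'$ given the other variables is $\pi$. The chain rule, convexity of $\KL$ and \eqref{eq:chain} yield
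\begin{equation}\label{eq:QR}
\KL(Q\|R)\le k_m .
\end{equation}
Now \eqref{eq:DV} and \textbf{(D4)} give $\kappa\,\E\|\x'-\psi(\Y,\tx)\|^2\le k_m+Bm$, and hence
\begin{equation}\label{eq:energy}
\E\|\x'\|^2\le C(m+k_m).
\end{equation}
Under $R$, the vector $\G_s'=\widetilde\G_s+\gamma c_s^*(\Y-\x')$ is standard Gaussian and independent of $\x'$. On the original space it equals $\G_s-\gamma c_s^*(\x'-\x)$. Lemma~\ref{lem:DV} therefore gives
\begin{equation}\label{eq:nish}
\E\big|\ip{\G_s}{\x'}-\gamma c_s^*\ip{\x'}{\x'-\x}\big|\le C\sqrt{(k_m+1)(m+k_m)} .
\end{equation}
In particular, $\E|\ip{\G_s}{\x'}|\le C(m+k_m)$. The bounds \eqref{eq:QR}--\eqref{eq:nish} also hold with $\x''$ in place of $\x'$, for which the relative entropy in \eqref{eq:QR} is at most $d_m$. Since
\[
\hat\gamma\h-\gamma\Y=(\hat\gamma-\gamma)\x+\sum_{s\le t}(\hat\gamma c_s-\gamma c_s^*)\G_s+\hat\gamma\bm\Delta',
\]
these bounds imply $\E|H(\x')|+\E|H(\x'')|\le C\epsilon(m+k_m)$. So \eqref{eq:k} gives $k_m\le d_m+C\epsilon(m+k_m)$, and therefore
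\[
k_m=o(m).
\]
It follows that $\E V=O(m)$ and $D=O_P(m)$. Averaging over $\x'$ inside the absolute value in \eqref{eq:nish} gives
\begin{equation}\label{eq:ons}
\E\big|\ip{\G_s}\bb-\gamma c_s^*(V-\ip\bb\x)\big|=o(m),\qquad s\le t .
\end{equation}

\textbf{The two means are close.} We claim that
\begin{equation}\label{eq:close}
\E\|\bb-\bg\|^2=o(m).
\end{equation}
Under \textbf{(D5)}(a), this follows from \eqref{eq:T1} applied to $\pi'$ and to $P_{\x|\Y,\tx}$, using \eqref{eq:chain} for the latter.

Otherwise there is no jump at $\lambda$ and $c_t^*>0$, so $c_t>0$ for large $m$. Integrate by parts in $\G_t$, conditionally on $\mathcal F$. This is allowed because $\bb$ is smooth in $\G_t$ and, by \eqref{eq:growth}, it and its Jacobian grow polynomially. We get
\[
\E\ip{\Pi\G_t}\bb=\E\big[c_t\hat\gamma\operatorname{tr}(\Pi\,\mathrm{Cov}(\pi')\,\Pi)\big]\le\gamma c_t^*\,\E(V-\|\bb\|^2)+o(m).
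\]
Also, $\E|\ip{(\I-\Pi)\G_t}\bb|=O(\sqrt m)$. Compare with \eqref{eq:ons} for $s=t$ and cancel $\gamma c_t^*>0$ to obtain
\[
\E\|\bb\|^2\le\E\ip\bb\x+o(m).
\]
Since $\E\|\bg\|^2=\E\ip\x\bg$, expanding the square gives
\begin{equation}\label{eq:two}
\E\|\bb-\bg\|^2\le\E\ip{\x'}{\x-\bg}+\E\ip{\x-\x'}{\bg}+o(m).
\end{equation}

The measure $\pi$ depends only on $(\Y,\tx)$, so $I(\x;\x'\mid\Y,\tx)\le\E\,\KL(\pi'\|\pi)=o(m)$. Lemma~\ref{lem:orth} with $W=\bphi=\x'$ shows that the first term in \eqref{eq:two} is $o(m)$.

For the second term, fix $\eta\in(0,\gamma)$ and put $\gamma_-=\gamma-\eta$. Take a standard Gaussian $\Z$ that is independent of everything else under both $Q$ and $R$; this preserves \eqref{eq:QR}. Define
\[
\Y_-=\Y+\sqrt{\gamma_-^{-1}-\gamma^{-1}}\,\Z,\qquad \bphi=\bar g_{\gamma_-^{-1/2}}(\Y_-,\tx),\qquad \bzeta(\uu)=\frac{\gamma\Y-\gamma_-\Y_--\eta\uu}{\sqrt\eta}.
\]
The Gaussian vector $\gamma(\Y-\x)-\gamma_-(\Y_--\x)$ has covariance $\eta\I_n$ and is uncorrelated with $\Y_--\x$. Hence $\bzeta(\x)$ is standard Gaussian and independent of $(\Y_-,\tx)$, so $\E\ip\bphi{\bzeta(\x)}=0$. The same calculation shows that, under $R$, $\bzeta(\x')$ is standard Gaussian and independent of $\bphi$. As $\bzeta(\x')-\bzeta(\x)=\sqrt\eta(\x-\x')$ and $\E\|\bphi\|^2\le\E\|\x\|^2$, Lemma~\ref{lem:DV} gives
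\[
|\E\ip{\x-\x'}\bphi|\le C\sqrt{(k_m+1)m/\eta}.
\]
The observation $\Y_-$ is a degraded version of $\Y$, so $\E\|\bg-\bphi\|^2=\mmse(\gamma-\eta)-\mmse(\gamma)$. Thus
\[
\frac{|\E\ip{\x-\x'}\bg|}{m}\le C\sqrt{\frac{k_m+1}{\eta m}}+C\sqrt{\frac{\mmse(\gamma-\eta)-\mmse(\gamma)}m}.
\]
Letting $m\to\infty$ and then $\eta\downarrow0$ proves \eqref{eq:close}.

\textbf{The divergence is the correct Onsager term.} By \eqref{eq:div} and \eqref{eq:ons},
\[
\ip{\G_s}\bb-c_s^*D=\gamma c_s^*\ip\bb{\bb-\x}+o_P(m)=\gamma c_s^*\ip\bg{\bg-\x}+o_P(m),
\]
where the second equality uses \eqref{eq:close}. The last inner product is $o_P(m)$ by Lemma~\ref{lem:orth} with constant $W$ and $\bphi=\bg$.
\end{proof}

\subsection{Step 3}
By \eqref{eq:UI} and monotonicity of the MMSE, $\lambda_t$ is nonincreasing. Since \eqref{eq:SE} is autonomous, it decreases strictly until two consecutive values agree, and it is constant afterwards.

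\textbf{Gaussian conditioning.} Put $\e^t=\x^t-\x$ and $\omega_t=m^{-1}\dv g_{\hat\lambda_{t-1}}(\h^{t-1},\tx)$. Then
\[
\res^t=\w-\A\e^t+\omega_t\res^{t-1},\qquad \h^t=\x+\e^t+\A^T\res^t,
\]
where the Onsager term is absent for $t=0$. Gram--Schmidt gives orthonormal vectors $\vv_0,\vv_1,\dots$ in $\R^n$ and $\uu_0,\uu_1,\dots$ in $\R^m$ with
\[
\e^t=\sqrt m\sum_{s\le t}a_{ts}\vv_s,\qquad \res^t=\sqrt m\sum_{s\le t}c_{ts}\uu_s,\qquad a_{tt},c_{tt}\ge0 .
\]
If a vector lies in the span of its predecessors, the new basis vector is chosen by any fixed measurable rule.

The iteration is determined by $(\x,\tx,\w)$ and the successive products $\A\vv_0,\A^T\uu_0,\A\vv_1,\A^T\uu_1,\dots$. Each direction is determined by $(\x,\tx,\w)$ and the earlier products. Given this information, the block of $\A$ orthogonal on both sides to the directions already used is again i.i.d.\ Gaussian. So the component of $\sqrt m\A\vv_t$ orthogonal to $\uu_0,\dots,\uu_{t-1}$ is conditionally standard Gaussian on that subspace; call it $\bxi_t^\perp$. The same holds for the component $\G_t^\perp$ of $\sqrt m\A^T\uu_t$ orthogonal to $\vv_0,\dots,\vv_t$.

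Fill in the missing coordinates with independent standard Gaussians. This yields standard Gaussian vectors $\bxi_0,\G_0,\bxi_1,\G_1,\dots$, each independent of $(\x,\tx,\w)$ and of its predecessors. The differences $\bxi_s-\bxi_s^\perp$ and $\G_s-\G_s^\perp$ have norm $O_P(1)$. The remaining components of the products are known from earlier ones:
\[
\sqrt m\A\vv_t=\bxi_t^\perp+\sum_{s<t}\ip{\G_s^\perp}{\vv_t}\uu_s,\qquad \sqrt m\A^T\uu_t=\G_t^\perp+\sum_{s\le t}\ip{\bxi_s^\perp}{\uu_t}\vv_s .
\]
Substitution gives the exact identities
\begin{align}
\res^t&=\w-\sum_{s\le t}a_{ts}\bxi_s^\perp+\sqrt m\sum_{s<t}\alpha_{ts}\uu_s,& \alpha_{ts}&=\omega_tc_{t-1,s}-\ip{\G_s^\perp}{\e^t}/m,\label{eq:r}\\
\h^t&=\x+\sum_{s\le t}c_{ts}\G_s^\perp+\sqrt m\sum_{s\le t}\beta_{ts}\vv_s,& \beta_{ts}&=a_{ts}+\ip{\bxi_s^\perp}{\res^t}/m.\label{eq:h}
\end{align}

\textbf{Induction.} We prove for $t\le T+1$ that
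\begin{equation}\label{eq:ind}
\ip{\e^s}{\e^t}/m\pto\lambda_t^2-\sigma_w^2\quad(s\le t),\qquad \alpha_{ts}\pto0\quad(s<t),
\end{equation}
and we establish \eqref{eq:main} along the way. For $t=0$, \eqref{eq:ind} is part of \textbf{(D1)}. Suppose it holds up to some $t\le T$, and that the conclusions below have been obtained at all earlier times.

The $a_{ts}$ are $O_P(1)$, and the $\bxi_s$ are independent standard Gaussians independent of $\w$. So \eqref{eq:r} gives
\begin{equation}\label{eq:gram}
\frac{\ip{\res^s}{\res^t}}m=\sigma_w^2+\frac{\ip{\e^s}{\e^t}}m+o_P(1)\pto\lambda_t^2,\qquad \beta_{ts}\pto0\qquad(s\le t).
\end{equation}
In particular, $\hat\lambda_t\pto\lambda_t$ for either choice of $\hat\lambda_t$.

Next we show that the rows $a_t=(a_{ts})_{s\le t}$ and $c_t=(c_{ts})_{s\le t}$ have deterministic limits $a_t^*$ and $c_t^*$. They are the last rows of Cholesky factors of the two Gram matrices. A matrix $(q_{\max(i,j)})$ with $q_0>q_1>\dots>0$ is positive definite, being the covariance of Brownian motion at distinct times. There are two cases.
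\begin{itemize}
\item If $t=0$ or $\lambda_t<\lambda_{t-1}$, the leading $t\times t$ blocks of both limiting Gram matrices are positive definite, so the rows converge by continuity. The whole limiting matrix of the residuals is positive definite, so $c_{tt}^*>0$.
\item If $\lambda_t=\lambda_{t-1}$, then \eqref{eq:ind} and \eqref{eq:gram} show that $\|\e^t-\e^{t-1}\|$ and $\|\res^t-\res^{t-1}\|$ are $o_P(\sqrt m)$. The rows then converge to the previous limits with a zero appended.
\end{itemize}
Define
\[
\z^t=\sum_{s\le t}c^*_{ts}\G_s,\qquad \bar\z^t=-\sum_{s\le t}a^*_{ts}\bxi_s .
\]
These have the covariances stated in the theorem. The last two limits in \eqref{eq:main} follow from \eqref{eq:r} and \eqref{eq:h}.

Let $\mathcal F$ be generated by $(\x,\tx,\w)$, $\bxi_0,\dots,\bxi_t$ and $\G_0,\dots,\G_{t-1}$. Equation \eqref{eq:h} has the form required in Proposition~\ref{prop:step}. The coefficient vector is the row $c_t$, the map $\Pi$ projects orthogonally to $\vv_0,\dots,\vv_t$, and
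\[
\bm\Delta=\sum_{s<t}c_{ts}(\G_s^\perp-\G_s)+\sqrt m\sum_{s\le t}\beta_{ts}\vv_s .
\]
All three, and $\hat\lambda_t$, are $\mathcal F$-measurable, and $\|\bm\Delta\|=o_P(\sqrt m)$. Under \textbf{(D5)}(b) we have $c_{tt}^*>0$. The proposition therefore gives the first limit in \eqref{eq:main}. It also gives $\omega_{t+1}=O_P(1)$ and $\ip{\G_s}{\x^{t+1}}/m-c_{ts}^*\omega_{t+1}\pto0$. Since $\ip{\G_s}\x$ and $\ip{\G_s-\G_s^\perp}{\e^{t+1}}$ are $O_P(\sqrt m)$, we conclude that $\alpha_{t+1,s}\pto0$.

Finally, put $\bphi_0=\mathbf 0$ and $\bphi_{s+1}=\bar g_{\lambda_s}(\x+\z^s,\tx)$. We have shown that $\|\x^s-\bphi_s\|=o_P(\sqrt m)$ for $s\le t+1$. By the covariance formula, $W=(\z^s-\z^t)_{s<t}$ is independent of $(\x,\tx,\z^t)$. Each $\bphi_s$ with $s\le t+1$ is a function of $(W,\x+\z^t,\tx)$. Lemma~\ref{lem:orth} and \textbf{(D2)} yield
\[
\frac{\ip{\bphi_s-\x}{\bphi_{t+1}-\x}}m=\frac{\|\bphi_{t+1}-\x\|^2}m+\frac{\ip{\bphi_s-\bphi_{t+1}}{\bphi_{t+1}-\x}}m\pto M(\lambda_t)=\lambda_{t+1}^2-\sigma_w^2 .
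\]
This is \eqref{eq:ind} at time $t+1$, and the proof is complete. \qed

\section{Conclusion}
Under a tail condition on the working prior, AMP-SI follows its SE in every ambient dimension. Until the SE reaches its fixed point, continuity of the MMSE can replace all regularity assumptions on the denoiser, and $o(m)$ nats of error in the prior do not matter.

The theorem concerns Gaussian matrices and a fixed number of iterations, and it does not address the cost of evaluating the denoiser. For non-Lipschitz denoisers it makes no claim about iterations after $T_*$, where the fresh Gaussian component used in Step 2 vanishes. Whether SE can fail at those iterations remains open.

\appendix
\section{Technical Details of the Examples}\label{app}

\subsection{Stationary Ergodic Signal and SI}
The process $(X_i,\widetilde X_i,Z_i)$ is ergodic because the $Z_i$ are i.i.d.\ and independent of the source. So $\|\x\|^2/m$ converges in $L^1$. Let $f_{r,i}$ be the conditional mean of $X_i$ given $(X_j+\lambda Z_j,\widetilde X_j)_{|j-i|\le r}$, for $r\le\infty$. When $r<i\le n-r$, the $\sigma$-field defining the $i$th entry of $\bar g_\lambda$ lies between those defining $f_{r,i}$ and $f_{\infty,i}$. Therefore
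\[
\E\big([\bar g_\lambda]_i-f_{r,i}\big)^2\le\E(f_{\infty,0}-f_{r,0})^2,
\]
which tends to zero as $r\to\infty$ by martingale convergence. The $2r$ boundary entries are negligible. The ergodic theorem applied to $(f_{r,i}-X_i)^2$, followed by $r\to\infty$, gives \eqref{eq:M}.

\subsection{Block-Sparse Signal}
The following threshold calculation is standard \cite{RGV}. Observe $\tau$ times a uniformly chosen coordinate vector of $\R^K$, with index $J$, in standard Gaussian noise $(N_j)$. The posterior weights are proportional to $\exp(\tau N_j+\tau^2\mathbf 1\{j=J\})$. Let $q_K(\tau)$ be the expected posterior probability of $J$. It equals the expected squared norm of the posterior mean of the coordinate vector, whose MMSE is thus $1-q_K(\tau)$. Hence $q_K$ is nondecreasing.

Fix $\epsilon\in(0,1)$. If $\tau^2=2(1+\epsilon)\log K$, the wrong weights have expected sum at most $Ke^{\tau^2/2}$, while the true weight is $e^{\tau^2+O_P(\tau)}$. So $q_K\to1$. If $\tau^2=2(1-\epsilon)\log K$, then $\max_{j\ne J}N_j-\tau-N_J\pto\infty$, so $q_K\to0$. By monotonicity, the squared error tends in $L^1$ to $0$ uniformly above the first value, and to $1$ uniformly below the second.

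In Section~\ref{sec:block}, the pseudo-data and the SI combine into one Gaussian observation of block $\ell$, with $\tau^2=2\log K\,(\lambda^{-2}+\varsigma^{-2})/\theta_\ell$. Summing the errors with weights $p_\ell$ gives \eqref{eq:M} whenever $\Lambda$ has no atom at $\lambda^{-2}+\varsigma^{-2}$.

\subsection{Sparse Changes}
Subtract $\tx$, so that $\x$ is $k$-sparse, and put $\theta=\sqrt{2\log K}$. Let $N$ be standard normal, and let $\lambda$ satisfy $P(a^2=2\lambda^2)=0$.

First consider hard thresholding at $\lambda\theta$. The zero entries contribute expected squared error at most $n\lambda^2\E[N^2\mathbf 1\{|N|>\theta\}]=O(k\theta)=o(m)$. On a nonzero entry, the squared error divided by $\log K$ is at most $C(1+N^2)$ and converges to $a^2\mathbf 1\{a^2<2\lambda^2\}$. So the total squared error divided by $m$ converges in $L^1$ to the stated $M(\lambda)$.

For a lower bound, reveal a uniformly chosen partition into $k$ blocks of size $K$ that each contain one nonzero entry, together with the value of that entry. The positions within the blocks are then independent and uniform. The preceding subsection and Fatou's lemma give $\liminf\mmse(\lambda^{-2})/m\ge M(\lambda)$. The mean square distance between hard thresholding and the posterior mean is the difference of their risks, hence $o(m)$. This proves \eqref{eq:M}.

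For \textbf{(D4)}, let $\psi$ be soft thresholding at $\lambda\theta$, and let $\kappa=1/(8\lambda^2)$. Since $P(|N|>\theta+u)\le2K^{-1}e^{-u^2/2}$ for $u\ge0$, each zero entry contributes a factor at most $1+C/K$ to the exponential moment. On a nonzero entry the error is at most $\lambda(\theta+|N|)$, which contributes a factor at most $\sqrt{2K}$. The product is at most $e^{Ck}(2K)^{k/2}\le e^{Bm}$. The second bound in \textbf{(D4)} follows from the first by Jensen's inequality, because the working prior is the true one.

\end{document}
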